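\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\p}{\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
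\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Attractors stored in the synaptic weight distribution\\ of a LIF neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy leaky integrate-and-fire (LIF) network of Perthame, Salort and Wainrib, neurons are structured by a synaptic weight and interact only through their total activity, without delay. These authors asked how many attractors can be stored in the weight distribution, and how complex they can be. We prove that there is no bound on either.

Fix the neuron parameters, a bounded continuous input, and a $C^2$ response function with $\sg(0)=0<\sg'(0)$. By choosing only the time independent weight distribution, we reproduce any vector field of a closed manifold on a locally attracting invariant manifold of the network. This holds up to an arbitrarily small $C^1$ error, a change of time unit and additional fast phases. In particular, any finite number of attracting manifolds can coexist, each with positive entropy and arbitrarily many positive Lyapunov exponents. The excitatory fraction of the network can be arbitrarily small. For $\sg(N)=N$ and a nondecreasing input, the network can instead be purely excitatory with a unique stationary state. The attractors have small amplitude, and the construction uses rare but very large excitatory weights.
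\end{abstract}

\section{Introduction}

Since the work of Hopfield \cite{Hop}, a memory is commonly represented as an attractor of a neural network, encoded in its synaptic weights. Perthame, Salort and Wainrib \cite{PSW} brought this point of view to macroscopic leaky integrate-and-fire (LIF) models. In their network the connectivity matrix is replaced by a probability density $H(w)$ on the line, and a neuron with weight $w$ receives $w$ times a function of the total activity. They prove that stationary states exist, that they are unique for inhibitory weights, and that many stationary outputs are obtained by varying $H$. Their pattern recognition procedure reads the output after the network, with frozen weights, has come to rest. They close by asking for the number and the complexity of the attractors, stationary or not, that $H$ can store.

The known results for a single weight suggest that there should be few; see \cite{CR} for a survey. Excitatory networks may blow up or have several stationary states \cite{CCP}. Relaxation was first proved for weak coupling \cite{CPSS} and near linearly stable states \cite{CCR}. Global convergence is now known for every inhibitory weight \cite{Bha,Flux}. It is also proved in \cite{Flux} for excitatory weights smaller than the distance from reset to threshold, under a bound on the input and a condition on the initial mass near threshold. Oscillations have mostly been studied with a synaptic delay \cite{BH,IRSS,RS} or with random firing in place of a threshold \cite{CTV}. Irregular collective activity was observed numerically in heterogeneous networks with delay \cite{LP}. For firing rate networks, connectivities of rank $r$ approximate $r$-dimensional dynamics \cite{Bei}, but the coupling of \cite{PSW} has rank one. We are not aware of an earlier proof of chaos for the model of \cite{PSW} with fixed weights.

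We address three questions on how far the results of \cite{PSW} can be extended.
\begin{enumerate}
\item Can the existence of a stationary state be improved to convergence, at least if this state is unique, or if nearly all neurons are inhibitory?
\item For a given input, is there a bound on the number or on the dimension of the attractors?
\item Which dynamics can be stored in $H$ alone?
\end{enumerate}
For every bounded continuous input, and every $C^2$ response with $\sg(0)=0<\sg'(0)$, we show that any flow on a closed manifold can be stored approximately, as the slow modulation of finitely many fast rhythms of small amplitude. The answer to the second question is therefore negative. So is the answer to the first one, where our example with a unique stationary state needs $\sg(N)=N$ and a nondecreasing input.

Realizing vector fields on center manifolds is a classical strategy, developed for parabolic equations in \cite{FP,Pol,Vak} and for multiple Hopf bifurcations of delay equations in \cite{CL}. The difficulty here is that the nonlinearity is given, the only free datum is a nonnegative function of one variable, and all the other modes must remain stable. We use that strongly excited neurons resonate at the multiples of their firing frequency, which is well known in the physics literature \cite{AvV,MDG}. Our basic tuning of a resonance is the double zero eigenvalue of the noisy bimodal Kuramoto model \cite{BNS}. The idea of wiring quadratic interactions into a circuit appears in \cite{Tao}.

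Section~\ref{sec:model} contains the model and the main theorem. In Section~\ref{sec:response} we estimate the response of one subnetwork, uniformly in the frequency. In Section~\ref{sec:waves} we show that quadratically interacting rhythms approximate any dynamics when only their linear part can be chosen. In Section~\ref{sec:design} we build a weight distribution with this linear part. The proof is concluded in Section~\ref{sec:end}.

\section{Mathematical model and stored attractors}
\label{sec:model}

\subsection{The network with fixed synaptic weights}

We fix a noise level $a>0$ and the reset and firing potentials $V_R<V_F$. The density $p(v,w,t)$ of neurons with potential $v<V_F$ and weight $w\in\R$ solves the equation of \cite[Section 2.1]{PSW},
\begin{equation}\label{eq:lif}
\left\{\begin{array}{l}
\p_t p+\p_v\big[\big(-v+I(w)+w\,\sg(\bar N(t))\big)p\big]-a\,\p_v^2p=N(w,t)\,\delta(v-V_R),\\[4pt]
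p(V_F,w,t)=p(-\infty,w,t)=0,\\[2pt]
N(w,t)=-a\,\p_vp(V_F,w,t),\qquad \bar N(t)=\displaystyle\int_\R N(w,t)\,dw .
\end{array}\right.
\end{equation}
The weight distribution $H(w)=\int p(v,w,t)\,dv$ is a probability density which does not depend on time. We assume throughout that
\begin{equation}\label{as:main}
I\in C_b(\R),\qquad \sg\in C^2(\R^+;\R^+),\qquad \sg(0)=0,\qquad \sg'(0)>0 .
\end{equation}
This allows $I\equiv0$, and covers the two explicit responses of \cite{PSW}, $\sg(N)=N$ and $\sg(N)=\sg_0N/(1+N)$.

Let $X=L^2\big((-\infty,V_F);e^{v^2/2a}dv\big)$. A subnetwork with constant drive $b\in\R$ is described by the operator
\[
\cL_bq=aq''-\big((b-v)q\big)'+\nn[q]\,\delta(v-V_R),\qquad \nn[q]=-aq'(V_F).
\]
Its domain $D$ consists of the functions $q$, of class $H^2$ near $V_F$, such that $q(V_F)=0$ and $q,q',vq,\cL_0q\in X$. We check in Lemma~\ref{lem:fixed} that $\cL_b$ generates an analytic semigroup, and that $\nn$ and $\p_v$ are bounded on the fractional power space $X^{7/8}$. For $H$ bounded with compact support, \eqref{eq:lif} is thus a semilinear parabolic equation, in the sense of \cite{Hen}, for $p/H\in L^2(\{H>0\};X^{7/8})$. Stability always refers to this norm, with $H$ fixed. The norm controls $\bar N$.

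\subsection{Dynamics induced by a synaptic weight distribution}

We write $\T=\R/2\pi\mathbb Z$.

\begin{theorem}[Storage of a prescribed dynamics]\label{th:main}
Assume \eqref{as:main}, and let $\cM$ be a smooth compact manifold without boundary, not necessarily connected. For every $f$ in a dense subset of the $C^1$ vector fields on $\cM$, there are $d\ge1$ and $\tau\in C^1(\cM;\R^d)$ with the following property.

For every $\eta>0$, there is a probability density $H\in C_c^\infty(\R)$ for which \eqref{eq:lif} has an asymptotically stable invariant $C^1$ manifold, made of nonnegative densities and diffeomorphic to $\cM\times\T^d$. On this manifold, for some $\e>0$ and $\bar\omega\in\R^d$, the equation reads
\begin{equation}\label{eq:reduced}
\dot y=\e\big(f(y)+r_1(y,\theta)\big),\qquad
\dot\theta=\bar\omega+\e\big(\tau(y)+r_2(y,\theta)\big),\qquad \|r_1\|_{C^1}+\|r_2\|_{C^1}\le\eta .
\end{equation}
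The statement remains true with either one of the following additional requirements:
\begin{itemize}
\item[(i)] $\int_0^\infty H(w)\,dw\le\eta$;
\item[(ii)] provided that $\sg(N)=N$ and $I$ is nondecreasing: $H$ is supported in $(0,\infty)$, $\int wH(w)\,dw<V_F-V_R$, and \eqref{eq:lif} has exactly one stationary state.
\end{itemize}
\end{theorem}

The stored trajectory $y(t)$ can be read from the total activity. The proof gives
\begin{equation}\label{eq:readout}
\Big|\bar N-N_*-\e^2\re\sum_{\bs\in\cS}a_\bs(y)\,e^{\ii\,\bs\cdot\theta}\Big|\le\eta\,\e^2 ,
\end{equation}
where $N_*>0$, the finite set $\cS\subset\mathbb N^d$ and the functions $a_\bs$ do not depend on $\eta$. The map $y\mapsto(|a_\bs(y)|^2)_{\bs\in\cS}$ is an embedding of $\cM$, so that the powers of the rhythms determine $y$.

\begin{corollary}[No bound on the number and complexity of attractors]\label{cor}
Assume \eqref{as:main} and let $m\ge1$. There is a probability density $H\in C_c^\infty(\R)$ for which \eqref{eq:lif} has $m$ disjoint, compact, asymptotically stable invariant manifolds. On each of them the topological entropy is positive, and every ergodic invariant measure has at least $m$ positive Lyapunov exponents. One can also require (i), with any $\eta>0$, or (ii), under its hypotheses.
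\end{corollary}

For comparison, take $V_R=0$, $V_F=1$, $I\equiv0$ and $\sg(N)=N$. The convergence theorem \cite[Theorem 2]{Flux} then applies to every single weight in $(0,1)$. By (ii), a distribution of positive weights with mean in $(0,1)$ can have arbitrarily many chaotic attractors.

\section{Response of a homogeneous subnetwork}
\label{sec:response}

We set
\[
L=V_F-V_R,\qquad \bar V=\frac{V_F+V_R}2,\qquad \kappa=\frac{4\pi^2a}{L^2},\qquad \Omega(b)=\frac{2\pi(b-\bar V)}L,
\]
and $[\phi]=\phi(V_F)-\phi(V_R)$. The probability density $Q_b$ in the kernel of $\cL_b$ and its firing rate $F(b)=\nn[Q_b]$ are explicit \cite{CCP,PSW}:
\[
Q_b(v)=\frac{F(b)}a\int_{\max(v,V_R)}^{V_F}e^{\frac{(v'-b)^2-(v-b)^2}{2a}}dv',\qquad
\frac1{F(b)}=\int_{V_R}^{V_F}\!\!\int_0^\infty e^{-t(b-v)-at^2/2}\,dt\,dv .
\]
Hence $F$ is increasing, $F(b)\sim b/L$ as $b\to+\infty$, and $F(b)\le Ce^{-|b|}$ for $b\le0$.

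Let $X_0$ be the subspace of $X$ of functions with zero integral, and $R_b(\lambda)=(\lambda-\cL_b)^{-1}$ on $X_0$. The linear and quadratic responses of the firing rate to a modulation of the drive are
\[
h_b(\lambda)=\nn[q_\lambda],\qquad
K_b(\lambda_1,\lambda_2)=-\nn\big[R_b(\lambda_1+\lambda_2)(q_{\lambda_1}'+q_{\lambda_2}')\big],
\qquad\text{where } q_\lambda=-R_b(\lambda)Q_b' .
\]
Differentiating $\cL_bQ_b=0$ in $b$ gives $h_b(0)=F'(b)$. We write $\|h_b\|=\sup_{\re\lambda\ge0}|h_b(\lambda)|$.

\subsection{Bounded and strongly negative drives}

\begin{lemma}\label{lem:fixed}
The operator $\cL_b$ generates an analytic semigroup and has compact resolvent. The maps $\nn$ and $\p_v$ are bounded on $X^{7/8}$, with values in $\mathbb C$ and $X_0$. Moreover:
\begin{itemize}
\item[(a)] the spectrum of $\cL_b$ on $X_0$ lies in $\{\re\lambda<0\}$;
\item[(b)] the norms of $\nn R_b(\lambda)$ and $\p_vR_b(\lambda)$ tend to $0$ as $|\lambda|\to\infty$ with $\re\lambda\ge-1$, locally uniformly in $b$; in particular $\|h_b\|$ is finite and continuous in $b$;
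\item[(c)] $|b|\,\|h_b\|\to0$ as $b\to-\infty$.
\end{itemize}
\end{lemma}

\proof
The Dirichlet operator $\cL^Dq=aq''+(vq)'$ is conjugate to a harmonic oscillator. It is self-adjoint on $X$, bounded above, with compact resolvent. Take a smooth $\chi$ supported in $\{|v-V_R|<L/3\}$ and equal to $1$ near $V_R$. Extend $q$ by zero beyond $V_F$ and set $Jq(v)=q(v)+\chi(v)q(v+L)$. Then $(J-1)^2=0$, so $J$ is invertible. For $q\in D$, the jumps of the derivatives of the two terms at $V_R$ cancel, and $J$ maps $D$ onto the domain of $\cL^D$. The difference $J\cL_bJ^{-1}-\cL^D$ has order one, and is bounded from the form domain of $\cL^D$ to $X$.

This proves the first claim. It also gives $|\lambda|\,\|R_b(\lambda)\|_{X\to X}+\|R_b(\lambda)\|_{X\to D}\le C$ for $\re\lambda\ge-1$ and $|\lambda|$ large, locally uniformly in $b$. The bounds on $X^{7/8}$ and (b) then follow from
\[
\|q'\|_X\le C\|q\|_X^{1/2}\|q\|_D^{1/2},\qquad |\nn[q]|\le C\|q\|_X^{1/4}\|q\|_D^{3/4}.
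\]

Next we use the relative entropy identity of \cite{CCP}. Let $\re\lambda\ge0$, and let $q=\vp Q_b\in X_0\cap D$ solve $(\lambda-\cL_b)q=-jQ_b'$ with $j\in\{0,1\}$. The function $\vp$ is smooth up to $V_F$, and $\nn[q]=F(b)\vp(V_F)$. Below $V_R$, it is an affine function plus a solution of the Hermite equation $a\phi''+(b-v)\phi'=\lambda\phi$. The condition $q\in X$ selects the solutions which grow polynomially, together with their derivative. The flux of $q$ is $F(b)\vp\mathbf 1_{(V_R,V_F)}-aQ_b\vp'$. Multiplying by $\bar\vp$ and integrating by parts, we obtain
\begin{equation}\label{eq:entropy}
\re\lambda\int Q_b|\vp|^2+a\int Q_b|\vp'|^2+\frac{F(b)}2\big|[\vp]\big|^2=j\re\int Q_b\bar\vp' .
\end{equation}
For $j=0$, $\vp$ is constant and thus $q=0$. This proves (a).

For $j=1$, \eqref{eq:entropy} gives $\int Q_b|\vp'|^2\le a^{-2}$ and $F(b)|[\vp]|^2\le2/a$. Since $\int Q_b\vp=0$, we have $\vp(V_R)=\int W\vp'$, where $W(v)=\int_{-\infty}^vQ_b$ for $v<V_R$ and $W(v)=-\int_v^{V_F}Q_b$ for $v>V_R$. Let $b<V_R$. Then $Q_b$ is a Gaussian centered at $b$ on $(-\infty,V_R)$, and it decreases on $(b,V_F)$. Hence $|W|\le CQ_b$ outside $(b,V_R)$. On $(b,V_R)$ we have $|W|\le1$ and $Q_b\ge Q_b(V_R)\ge LF(b)/a$. Therefore, as $b\to-\infty$,
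\[
|\vp(V_R)|^2\le a^{-2}\int \frac{W^2}{Q_b}\le \frac{C|b|}{F(b)},\qquad |h_b(\lambda)|=F(b)|\vp(V_F)|\le C\sqrt{|b|F(b)} ,
\]
and (c) follows.
\qed

\subsection{Resonances for strongly positive drives}

Let $\mathbb H=\{\re\lambda>-\frac12\min(1,\kappa)\}$. Exact expressions for the two responses are known, see \cite{BH,LS} and \cite{VL}. We derive them again in the form we need. The point of the next lemma is that it covers all frequencies.

\begin{lemma}\label{lem:large}
For $b$ large, $h_b$ extends holomorphically to $\mathbb H$. Along any sequence with $b\to+\infty$ and $\lambda\in\mathbb H$:
\begin{itemize}
\item[(a)] if $\lambda-\ii k\Omega(b)\to z$ for some integer $k\ne0$, then $Lh_b(\lambda)\to1+\dfrac1{z+\kappa k^2}$;
\item[(b)] if $|\lambda-\ii k\Omega(b)|\to\infty$ for every integer $k\ne0$, then $\limsup|Lh_b(\lambda)|\le1$; if in addition $\lambda=O(b)$, then $Lh_b(\lambda)\to1$.
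\end{itemize}
In particular $\|h_b\|$ is bounded as $b\to+\infty$. For $b$ large and $\lambda_1,\lambda_2\in\ii\R$ with $\lambda_3=\lambda_1+\lambda_2\ne0$,
\begin{equation}\label{eq:K}
K_b(\lambda_1,\lambda_2)=\frac{(1+\lambda_3)h_b(\lambda_3)}{F(b)}
\left(\frac{h_b(\lambda_1)-h_b(\lambda_3+1)}{1+\lambda_2}+\frac{h_b(\lambda_2)-h_b(\lambda_3+1)}{1+\lambda_1}\right).
\end{equation}
\end{lemma}

\proof
\step{Step 1. A solution of the adjoint equation.}
Set $x=b-v$, $\xi=\sqrt{x^2+4a\lambda}$ and $\rho_0=2\lambda/(\xi+x)$. A subscript $F$ denotes the value at $v=V_F$. For $b$ large, $\lambda\in\mathbb H$ and $v\le V_F$, we have $\re\xi^2\ge x^2/2$, and thus
\[
\sqrt2\re\xi\ge|\xi|\ge|\xi_F|,\qquad x\le\sqrt2\,|\xi|,\qquad |\lambda|\le C|\xi_F|^2 .
\]
Moreover $a\rho_0^2+x\rho_0=\lambda$, $\rho_0'=\rho_0/\xi$ and $\xi'=-x/\xi$. Hence $|\rho_0^{(j)}|\le C|\lambda|\,|\xi_F|^{-j-1}$ for $j\le2$.

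The function $\rho=\rho_0+\rho_1$ solves $a\rho'+a\rho^2+x\rho=\lambda$ as soon as
\[
\rho_1(v)=-\int_{-\infty}^v\exp\Big(-\frac1a\int_u^v\xi\Big)\big(\rho_0'+\rho_1^2\big)(u)\,du .
\]
The integral operator has norm at most $\sqrt2a/|\xi_F|$ on $L^\infty$. For $b$ large, the contraction principle gives a solution with $\|\rho_1\|_\infty\le C|\lambda|\,|\xi_F|^{-3}\le C/b$. It is holomorphic in $\lambda$, as a locally uniform limit of Picard iterates. Its derivative grows at most linearly at $-\infty$ and satisfies
\[
\rho_1''+(\xi/a+2\rho_1)\rho_1'=-\rho_0''-\xi'\rho_1/a ,
\]
so that $\|\rho_1'\|_\infty\le C|\lambda|\,|\xi_F|^{-4}$.

The function $\psi(v)=\exp\int_{V_R}^v\rho$ solves $a\psi''+(b-v)\psi'=\lambda\psi$. Its $j$-th derivative solves the same equation with $\lambda+j$, and grows at most exponentially.

\step{Step 2. Asymptotics.}
We prove (a) and (b) for
\begin{equation}\label{eq:htilde}
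\tilde h_b(\lambda)=\frac{F(b)}{1+\lambda}\,\frac{[\psi']}{[\psi]}
=\frac{F(b)}{1+\lambda}\Big(\rho_F+\frac{[\rho]}{e^\Theta-1}\Big),\qquad \Theta=\int_{V_R}^{V_F}\rho,\qquad\lambda\neq0 .
\end{equation}
Let $G=2x_F/(\xi_F+x_F)$. Since $\re\xi_F\ge(1-o(1))x_F$, we have $\limsup|G|\le1$. If $\lambda=O(b)$, then $G\to1$ and $\xi_F\sim b$. By Step 1, uniformly on $[V_R,V_F]$,
\[
\rho=\frac{\lambda G}b(1+o(1)),\qquad\rho'=\frac{\lambda G}{b\,\xi_F}(1+o(1)).
\]
With $E=\frac bL(e^\Theta-1)$, this gives
\begin{equation}\label{eq:hE}
L\tilde h_b(\lambda)=\frac{\lambda G}{1+\lambda}\Big(1+o(1)+\frac b{\xi_F}\,\frac{1+o(1)}E\Big).
\end{equation}
When $\lambda=O(b)$, we have $\rho=\lambda/x-a\lambda^2/x^3+O(b^{-2})$ on $[V_R,V_F]$. Then, for every integer $k$,
\begin{equation}\label{eq:Theta}
\frac{b-\bar V}L\,(\Theta-2\pi\ii k)=\lambda-\ii k\Omega(b)-\frac{a\lambda^2}{b^2}+O(1/b).
\end{equation}
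In case (a), \eqref{eq:Theta} gives $E\to z+\kappa k^2\ne0$, and \eqref{eq:hE} gives the result.

In case (b), we argue along subsequences. If $\lambda$ is bounded, then $E=\lambda(1+o(1))$ and $L\tilde h_b\to1$. If $|\lambda|\to\infty$, it suffices by \eqref{eq:hE} to show that $|E|\to\infty$. Suppose that $E$ is bounded. Then $\Theta$ is within $O(1/b)$ of $2\pi\ii\mathbb Z$, so $\re\rho_0=O(1/b)$ at some point of $[V_R,V_F]$. At this point
\[
a(\im\rho_0)^2=a(\re\rho_0)^2+x\re\rho_0-\re\lambda\le C .
\]
Thus $\rho_0=O(1)$ there, and $\lambda=O(b)$. It follows that $\Theta$ is bounded and, by \eqref{eq:Theta}, that $\lambda-\ii k\Omega(b)$ is bounded along a subsequence for some fixed $k$. We have $k\ne0$ because $|\lambda|\to\infty$, a contradiction.

Every sequence has a subsequence in case (a) or in case (b). Hence $E\ne0$, that is $[\psi]\ne0$, for all large $b$ and all $\lambda\in\mathbb H\setminus\{0\}$.

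\step{Step 3. Identification.}
Let $a\phi''+(b-v)\phi'=\mu\phi$, where $\phi$ and its derivatives grow at most exponentially. For $q\in D$, Green's formula reads
\begin{equation}\label{eq:green}
\int\phi\,(\lambda-\cL_b)q=(\lambda-\mu)\int q\phi+\nn[q]\,[\phi].
\end{equation}
Applied to $Q_b$ and $\phi'$, it gives $(1+\mu)\int Q_b\phi'=F(b)[\phi']$. Applied to $q_\lambda$, with $\re\lambda\ge0$, it gives
\begin{equation}\label{eq:green2}
(\lambda-\mu)\int q_\lambda\phi+h_b(\lambda)[\phi]=\int Q_b\phi'=\frac{F(b)[\phi']}{1+\mu}.
\end{equation}
The choice $\phi=\psi$, $\mu=\lambda$ shows that $h_b=\tilde h_b$ for $\re\lambda\ge0$, $\lambda\ne0$. Since $h_b$ is holomorphic near $0$, this is the announced extension, and (b) covers $\lambda=0$ by continuity.

Finally, let $\psi$ correspond to $\lambda_3$. By \eqref{eq:green}, $K_b(\lambda_1,\lambda_2)[\psi]=\int(q_{\lambda_1}+q_{\lambda_2})\psi'$. Write \eqref{eq:green2} with $\phi=\psi'$ and $\mu=\lambda_3+1$, once for $\lambda=\lambda_1$ and once for $\lambda=\mu$. The difference is
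\[
(1+\lambda_2)\int q_{\lambda_1}\psi'=\big(h_b(\lambda_1)-h_b(\lambda_3+1)\big)[\psi'] .
\]
Adding the symmetric term and using \eqref{eq:htilde}, we obtain \eqref{eq:K}.
\qed

\section{Dynamics generated by interacting rhythms}
\label{sec:waves}

The network will have a pair of critical modes for each element of a finite set $\cS\subset\mathbb N^d$. We call these elements \emph{bands}. Their complex amplitudes will obey
\begin{equation}\label{eq:waves}
P_\bs\Big(\frac d{dt}\Big)A_\bs=W_\bs(A):=\sum_{\substack{\bu,\bv\in\pm\cS\\ \bu+\bv=\bs}}c_{\bu\bv}A_\bu A_\bv,
\qquad \bs\in\cS,\qquad A_{-\bs}=\bar A_\bs .
\end{equation}
The monic complex polynomials $P_\bs$ of degree two will be at our disposal, but the coefficients $c_{\bu\bv}>0$ are imposed by the neurons. We write \eqref{eq:waves} as $\dot Z=\mathcal Y(Z)$, with $Z=(A_\bs,\dot A_\bs)_{\bs\in\cS}$. This system commutes with the isometries $\cR_\theta$, $\theta\in\T^d$, which multiply $(A_\bs,\dot A_\bs)$ by $e^{\ii\bs\cdot\theta}$.

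We say that a compact invariant $C^1$ manifold $\Sigma$ of a flow $\Psi^t$ is \emph{normally attracting} if, for some $0<c_1<c_2$ and all $t\ge0$, we have $\|D\Psi^{-t}|_{T\Sigma}\|\le Ce^{c_1t}$, while the map induced by $D\Psi^t$ on the normal bundle has norm at most $Ce^{-c_2t}$. For a diffeomorphism we take $t$ integer. We use two classical results.
\begin{itemize}
\item[(P)] \emph{Persistence} \cite{Fen1}, \cite[Theorem 4.1]{HPS}. Such a manifold has a neighbourhood $\mathcal U$ with the following property. Every $C^1$-close flow, or diffeomorphism, has a normally attracting manifold which is $C^1$-close to $\Sigma$, is asymptotically stable, and contains all compact invariant subsets of $\mathcal U$.
\item[(S)] \emph{Slow manifolds} \cite{Fen2}. Consider a smooth system $\dot Z_1=f_1(Z_1,Z_2,\delta)$, $\delta\dot Z_2=f_2(Z_1,Z_2,\delta)$. Assume that $f_2(\cdot,\cdot,0)$ vanishes on a smooth graph $Z_2=Y_0(Z_1)$, on which $\p_{Z_2}f_2$ has its spectrum in $\{\re z<0\}$. Then, over any compact set and for $\delta$ small, there is a locally invariant graph $Z_2=Y_\delta(Z_1)$. It has any prescribed finite smoothness in $(Z_1,\delta)$, and its normal contraction rate is at least $c/\delta$.
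\end{itemize}

\begin{proposition}[Approximation by choosing the linear part]\label{pr:waves}
Let $f_0$ be a $C^1$ vector field on $\cM$ and $\eta_0>0$. There are $d\geq 1$ and a finite set $\cS\subset\mathbb N^d\setminus\{0\}$, with
\begin{equation}\label{eq:S}
|\bs|_1\le3\ \text{ on }\cS,\qquad\text{distinct proportional bands occur only as pairs }\{e_l,2e_l\},
\end{equation}
where $(e_l)$ is the canonical basis, such that the following holds. For any positive coefficients $c_{\bu\bv}$, there are polynomials $P_\bs$ for which \eqref{eq:waves} has a normally attracting manifold $\Sigma$, invariant under all $\cR_\theta$. There is also a smooth map $\Pi$ from a neighbourhood of $\Sigma$ to $\cM\times\T^d$ such that:
\begin{itemize}
\item the first component of $\Pi$ depends only on the $|A_\bs|^2$, and $\Pi\circ\cR_\theta=\Pi+(0,\theta)$;
\item $\Pi|_\Sigma$ is a diffeomorphism, which transforms \eqref{eq:waves} into $\dot y=f(y)$, $\dot\theta=\tau(y)$, with $f,\tau$ of class $C^1$ and $\|f-f_0\|_{C^1}\le\eta_0$.
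\end{itemize}
\end{proposition}

\proof
\step{Step 1. Approximation of the vector field.}
Embed $\cM$ in $(1,2)^n$ and let $\pi$ be the nearest point projection on $\cM$. For $\Lambda$ large, $\cM$ is normally attracting for $\hat f(x)=f_0(\pi x)-\Lambda(x-\pi x)$.

Consider the functions $1/(1-\alpha\cdot x)$ with $\alpha\in(0,\frac1{200n})^n$. Their closed span in $C^1([1,2]^n)$ contains their derivatives with respect to $\alpha$ at $\alpha=0$, hence all polynomials. Near $\cM$, we can thus approximate $\hat f$ in $C^1$ by a field
\begin{equation}\label{eq:ridge}
\dot x_j=2x_j\sum_{l:\,k(l)=j}\frac{\beta_l}{1-\alpha_l\cdot x},\qquad 1\le j\le n .
\end{equation}
Here the terms are numbered by $l\in\{n+1,\dots,d\}$, with $k(l)\in\{1,\dots,n\}$, $\beta_l\in\R\setminus\{0\}$ and $\alpha_l\in(0,\frac1{200n})^n$. By (P), \eqref{eq:ridge} has a normally attracting manifold $\cM'$ close to $\cM$. The projection $\pi$ maps the field on $\cM'$ to a $C^1$ field on $\cM$, which we may assume to be within $\eta_0/2$ of $f_0$.

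\step{Step 2. The bands.}
From now on $j\le n<l$. The table lists the elements of $\cS$, which satisfy \eqref{eq:S}. The only ways to write a band as a sum of two bands are $e_l+e_l$, $\ e_l+e_{k(l)}$ and $(e_l+e_{k(l)})+e_j$. This gives the third column, in which all constants are positive.
\[
\begin{array}{lll}
\text{band }\bs&\text{amplitude}\quad&W_\bs\\ \hline
e_j&A_j&\sum_{l:\,k(l)=j}c_{1,l}B_l\bar A_l+\sum_lc_{2,lj}C_{lj}\bar B_l\\
e_l&A_l&c_{3,l}B_l\bar A_{k(l)}+c_{4,l}E_l\bar A_l\\
2e_l&E_l&c_{5,l}A_l^2\\
e_l+e_{k(l)}&B_l&c_{6,l}A_lA_{k(l)}+\sum_jc_{7,lj}C_{lj}\bar A_j\\
e_l+e_{k(l)}+e_j\quad&C_{lj}&c_{8,lj}B_lA_j
\end{array}
\]
Let $\varpi=e^{\ii\pi/4}$ and let $\Lambda'>0$ be large. To each amplitude we attach a number $\zeta$:
\[
\zeta_{A_j}=\varpi,\quad \zeta_{A_l}=\bar\varpi,\quad
\zeta_{E_l}=-\frac{\Lambda'\varpi}{c_{4,l}c_{5,l}},\quad
\zeta_{B_l}=\frac{\beta_l\bar\varpi}{c_{1,l}c_{6,l}},\quad
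\zeta_{C_{lj}}=\frac{\alpha_{lj}}{\zeta_{B_l}c_{7,lj}c_{8,lj}} .
\]
For the first two rows we take $P_\bs(z)=z^2+\delta^{-2}(z-\mu)/\zeta$, with $\mu=0$ for $A_j$ and $\mu=\Lambda'$ for $A_l$. For the last three rows we take $P_\bs(z)=(z+\delta^{-1}\zeta^{-1/2})^2$, with the principal square root. After the substitution $A_\bs\to\delta^{-2}A_\bs$, the two types of equations are
\begin{equation}\label{eq:twotypes}
\delta^2\ddot A_\bs+\frac{\dot A_\bs-\mu A_\bs}\zeta=W_\bs,\qquad\qquad
\Big(\delta\frac d{dt}+\zeta^{-1/2}\Big)^2A_\bs=W_\bs .
\end{equation}

\step{Step 3. Elimination of the fast variables.}
We work where $x=(|A_j|^2)_{j\le n}\in[1,2]^n$ and $x_l=|A_l|^2\in[\frac12,2]$. We first apply (S) in the time $t/\delta$, taking for $Z_2$ the derivatives $\dot A_j$, $\dot A_l$. The variable $Z_1$ consists of all amplitudes and of $\delta\dot E_l$, $\delta\dot B_l$, $\delta\dot C_{lj}$. Since $\re\varpi>0$, this replaces the first type of equation by $\dot A_\bs=\mu A_\bs+\zeta W_\bs+O(\delta)$, with a remainder of any prescribed smoothness.

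We apply (S) again, in the time $t$, to eliminate $E_l,B_l,C_{lj}$. For frozen $A_1,\dots,A_d$ their equations are affine, and we check that they are stable. Every $\zeta$ has argument $\pm\pi/4$ or $\pm3\pi/4$, and $\cos(3\pi/8)>1/3$. Hence $|z+\zeta^{-1/2}|^{-2}\le9|\zeta|$ for $\re z\ge0$. An eigenvector with $\re z\ge0$ would satisfy
\[
E_l=0,\qquad |C_{lj}|\le9|\zeta_{C_{lj}}|\,c_{8,lj}|A_j|\,|B_l|,\qquad |B_l|\le81\,(\alpha_l\cdot x)\,|B_l| .
\]
It vanishes, because $\alpha_l\cdot x\le1/100$. The equilibrium of the affine system is
\[
E_l=\zeta_{E_l}c_{5,l}A_l^2,\qquad
B_l=\frac{\zeta_{B_l}c_{6,l}A_lA_{k(l)}}{1-\alpha_l\cdot x},\qquad
C_{lj}=\zeta_{C_{lj}}c_{8,lj}B_lA_j .
\]

\step{Step 4. The reduced system.}
We have $\zeta_{B_l}\in\bar\varpi\R$, $\zeta_{C_{lj}}\in\varpi\R$ and $\varpi^2=\ii$. The terms with $c_{2,lj}$ and $c_{3,l}$ therefore act only on the phases. Up to $O(\delta)$ in $C^1$, we obtain
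\[
\dot A_j=\Big(\sum_{l:\,k(l)=j}\frac{\beta_lx_l}{1-\alpha_l\cdot x}+\ii\tau_j\Big)A_j,\qquad
\dot A_l=\big(\Lambda'(1-x_l)+\ii\tau_l\big)A_l ,
\]
where $\tau_1,\dots,\tau_d$ are smooth real functions of $x_1,\dots,x_d$. Thus $\dot x_l=2\Lambda'x_l(1-x_l)$, and $x$ solves \eqref{eq:ridge} when all $x_l$ equal $1$.

The set $\Sigma_0=\{x\in\cM',\ x_l=1\text{ for all }l\}$ is invariant. The linearized flow along it is block triangular, and the phases contribute identity blocks. Hence $\Sigma_0$ is normally attracting for $\Lambda'$ large. By (P), it persists for small $\delta>0$. The normal rates in Step 3 are at least $c/\delta$, so we obtain a normally attracting manifold $\Sigma$ of the full system \eqref{eq:twotypes}. For small $\theta$, the set $\cR_\theta\Sigma$ is compact, invariant and close to $\Sigma$, so it is contained in $\Sigma$ by (P). Thus $\Sigma$ is invariant under the whole torus.

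We take $\Pi=(\pi(x),\arg A_1,\dots,\arg A_d)$. It is a diffeomorphism on $\Sigma_0$, hence on $\Sigma$. The transported field $(D\Pi\,\mathcal Y)\circ(\Pi|_\Sigma)^{-1}$ is $C^1$, and it is independent of $\theta$ by symmetry. For $\delta$ small, its first component is within $\eta_0$ of $f_0$.
\qed

\section{Synaptic weight distribution with prescribed critical modes}
\label{sec:design}

Given an activity $N_*>0$, we write $\sg_*,\sg_*',\sg_*''$ for the values of $\sg,\sg',\sg''$ at $N_*$, and $b(w)=I(w)+w\sg_*$. Then $H(w)Q_{b(w)}(v)$ is a stationary state with activity $N_*$ if and only if
\begin{equation}\label{eq:steady}
\int F(b(w))H(w)\,dw=N_* .
\end{equation}
We shall see that its stability is governed by the zeros of
\[
\Delta(\lambda)=1-\sg_*'\int w\,h_{b(w)}(\lambda)H(w)\,dw .
\]

Let $\cS$ satisfy \eqref{eq:S} and set $k_0=6|\cS|$. We fix $\omega\in\mathbb N^d$ with $2\le\min\omega_j$ and $\max\omega_j\le2\min\omega_j$, orthogonal to no nonzero integer vector of $\ell^1$ norm at most $6k_0$. A multiple of a rational point of $[1,2]^d$ outside finitely many hyperplanes will do. The integers $m_\bs=\bs\cdot\omega$, $\bs\in\pm\cS$, are distinct, and the ratio of two of them is at most $6$ in modulus. Moreover,
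\begin{equation}\label{eq:nonres}
m_\bu+m_\bv=m_\bs\ \Rightarrow\ \bu+\bv=\bs,\qquad\quad
km_\bu=k'm_\bv,\ \ |k|,|k'|\le k_0\ \Rightarrow\ k\bu=k'\bv .
\end{equation}
In particular, for distinct bands, $m_\bu$ divides $m_\bv$ only if $(\bu,\bv)=(e_l,2e_l)$.

\begin{proposition}[Placement of the critical eigenvalues]\label{pr:design}
Assume \eqref{as:main} and \eqref{eq:S}. There are $N_*>0$, with $\sg_*,\sg_*'>0$, and positive numbers $c_{\bu\bv}$ with the following property. Let $P_\bs$ be any monic polynomials of degree two, let $M$ be large, and set $\lambda_\bs=\ii Mm_\bs$. For $|\e|$ small, depending on $M$, there are probability densities $H_\e$ satisfying \eqref{eq:steady}, whose functions $\Delta_\e$ satisfy:
\begin{itemize}
\item[(a)] the zeros of $\Delta_0$ in $\{\re\lambda\ge0\}$ are the $\lambda_\bs$, $\bs\in\pm\cS$, and they are exactly double;
\item[(b)] for $\bs\in\cS$, the two zeros of $\Delta_\e$ near $\lambda_\bs$ are $\lambda_\bs+\e z$, where $z$ runs over the roots of $P_\bs$;
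\item[(c)] for $\bu,\bv\in\pm\cS$ with $\bu+\bv=\bs\in\cS$, as $M\to\infty$,
\[
c^M_{\bu\bv}:=\frac1{\Delta_0''(\lambda_\bs)}\Big(\frac{\sg_*''}{(\sg_*')^2}+\sg_*'\int w^2K_{b(w)}(\lambda_\bu,\lambda_\bv)H_0(w)\,dw\Big)\longrightarrow c_{\bu\bv}.
\]
\end{itemize}
Each $H_\e$ is a finite combination of nonnegative $C_c^\infty$ functions independent of $\e$, with positive coefficients analytic in $\e$. One can require either $\int_0^\infty H_\e=O(1/M)$, or property (ii) of Theorem~\ref{th:main} under its hypotheses.
\end{proposition}

We first solve the problem in the limit $M=\infty$, and complete the proof in Section~\ref{sec:finiteM}.

\subsection{The limit of large weights}

We use a finite family of groups of strongly excited neurons. A group $g$ is described by an integer $m_g\ge1$, a detuning $\nu_g\in\R$ and a gain $\gamma_g>0$. Its drive will satisfy $\Omega(b)\approx Mm_g+\kappa\nu_g$. For an integer $m\neq0$, we set
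\[
r_g(m,z)=\begin{cases}\dfrac1{z+k^2-\ii k\nu_g}&\text{if }k=m/m_g\in\mathbb Z,\\[6pt]0&\text{otherwise,}\end{cases}
\qquad\qquad \Phi_m(z)=1-\sum_g\gamma_gr_g(m,z).
\]
For $\bu,\bv\in\pm\cS$ with $\bu+\bv=\bs\in\cS$, we set
\[
\hat c_{\bu\bv}=\sum_g\gamma_g\,r_g(m_\bs,0)\Big(\frac{m_\bs}{m_\bv}\,r_g(m_\bu,0)+\frac{m_\bs}{m_\bu}\,r_g(m_\bv,0)\Big).
\]

\begin{lemma}\label{lem:limit}
There is a family made of one group $g=0$ with $(m_g,\nu_g)=(1,0)$ and, for each $\bs\in\cS$, of a cluster of four groups with $m_g=m_\bs$ and distinct detunings, such that:
\begin{itemize}
\item[(a)] for $\bs\in\cS$, $\Phi_{m_\bs}(0)=\Phi_{m_\bs}'(0)=0<\Phi_{m_\bs}''(0)$, and $\Phi_{m_\bs}$ has no other zero in $\{\re z\ge0\}$;
\item[(b)] for every other integer $m\ge1$, $\Phi_m$ has no zero in $\{\re z\ge0\}$;
\item[(c)] all the numbers $\hat c_{\bu\bv}$ are positive.
\end{itemize}
\end{lemma}

The group $0$ resonates with all the bands. Its role is to make them interact.

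\medskip
\proof
Let $\varrho>0$ be small and take $\gamma_0=\varrho$. Each cluster depends on two numbers $\mu>0$ and $u\in(-1,1)$. Its four groups are
\[
\nu_g=\pm\sqrt{\frac{1+u'}{1-u'}},\qquad\gamma_g=\frac{\mu}{2(1-u')},\qquad u'\in\{u-\varrho,u+\varrho\}.
\]
By the symmetry $\nu\to-\nu$, the $\hat c_{\bu\bv}$ are real and the $\Phi_m$ are real on $\R^+$. The cluster $\bs$ contributes to $1-\Phi_{m_\bs}(z)$ the quantity
\[
\sum_{u'}\frac{\mu(1+z)}{(1-u')(1+z)^2+1+u'}=\mu+\mu uz+O(z^2).
\]
Treating the bands by increasing $m_\bs$, the conditions $\Phi_{m_\bs}(0)=\Phi'_{m_\bs}(0)=0$ thus determine $(\mu,u)$, continuously in $\varrho$.

We compute at $\varrho=0$. If $\bs$ is not of the form $2e_l$, no other cluster contributes, and
\[
(\mu,u)=(1,0),\qquad \Phi_{m_\bs}(z)=\frac{z^2}{z^2+2z+2}.
\]
If $\bs=2e_l$, the cluster $e_l$, when present, contributes $\frac{2(z+4)}{(z+4)^2+4}=\frac25-\frac3{50}z+O(z^2)$, and then
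\[
(\mu,u)=\Big(\frac35,\frac1{10}\Big),\qquad \Phi_{m_\bs}(z)=\frac{z^2(9z^2+60z+128)}{(z^2+8z+20)(9z^2+18z+20)}.
\]
In both cases the nonzero roots have negative real part. Since $\Phi_{m_\bs}\to1$ at infinity, uniformly in $\varrho$, Hurwitz's theorem gives (a) for $\varrho$ small.

For $\varrho$ small, the gains of a cluster add up to less than $5/2$. In case (b), a cluster can contribute only with $k\ge2$, and $|r_g|\le k^{-2}$. By \eqref{eq:nonres}, the clusters with $k\le k_0$ are at most a single one, or a pair $\{e_l,2e_l\}$ with harmonics $2k$ and $k$. Therefore
\[
|1-\Phi_m(z)|\le\varrho+\frac52\Big(\frac14+\frac1{16}+\frac{|\cS|}{k_0^2}\Big)<1 .
\]

For (c), the group $0$ contributes
\[
\frac\varrho{m_\bs}\Big(\frac1{m_\bv m_\bu^2}+\frac1{m_\bu m_\bv^2}\Big)=\frac\varrho{m_\bu^2m_\bv^2}>0 .
\]
Any other group contributes only if $m_g$ divides $m_\bu$, $m_\bv$ and $m_\bs$. It then belongs to a cluster $e_l$, and $(\bu,\bv)$ is $(e_l,e_l)$ or, up to order, $(2e_l,-e_l)$. At $\varrho=0$, the contributions of this cluster are respectively
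\[
\sum_\pm\frac4{(4\mp2\ii)(1\mp\ii)}=\frac25,\qquad
\sum_\pm\frac1{1\mp\ii}\Big(-\frac1{4\mp2\ii}+\frac1{2(1\pm\ii)}\Big)=\frac25 .
\]
They remain positive for $\varrho$ small.
\qed

\subsection{Conclusion of the proof of Proposition~\ref{pr:design}}
\label{sec:finiteM}

We fix the family of Lemma~\ref{lem:limit} and set $\vt=(1+\kappa\sum_g\gamma_g)^{-1}\in(0,1)$.

\step{Step 1. The activity and two background weights.}
Set $N_0=N_*-(1-\vt)\sg_*/\sg_*'$. We choose $N_*$ and $w_\pm$ so that
\begin{equation}\label{eq:cuv}
c_{\bu\bv}:=\frac{\kappa^2}{\vt\,\Phi_{m_\bs}''(0)}\Big(\frac{\sg_*''}{(\sg_*')^2}+\frac{\vt\,\hat c_{\bu\bv}}{\kappa\sg_*}\Big)>0,
\end{equation}
\begin{equation}\label{eq:background}
F(b(w_-))<N_0<F(b(w_+)),\qquad \sg_*'\,|w_\pm|\,\|h_{b(w_\pm)}\|\le\vt/2 .
\end{equation}
In the general case we take $N_*$ small. Then \eqref{eq:cuv} holds because $\sg_*\to0^+$, and $N_0\sim\vt N_*$ belongs to $(0,F(I(0)))$. We take $w_+<0$ close to $0$, and $w_-$ very negative. Then \eqref{eq:background} follows from Lemma~\ref{lem:fixed}\,(b),(c).

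For property (ii), we have $\sg''=0$, so \eqref{eq:cuv} holds, and $N_0=\vt N_*$. By Lemmas~\ref{lem:fixed} and~\ref{lem:large}, $C_0=\sup_{b\ge I(0)}\|h_b\|$ belongs to $[1/L,\infty)$. We take $w_+=\vt/(2C_0)$. We then take $N_*$ slightly larger than $F(I(0))/\vt$, so that $F(I(0))<N_0<F(b(w_+))$. Finally we take $w_-\in(0,w_+)$ small.

\step{Step 2. A linear system for the masses.}
Since $I$ is bounded and continuous, there are weights $w_g$ with $\Omega(b(w_g))=Mm_g+\kappa\nu_g$. They are positive and of order $M$, and $b(w_g)/w_g\to\sg_*$. Let $\chi_g$, $\chi_\pm$ be smooth probability densities supported in neighbourhoods of $w_g$, $w_\pm$ on which $w$ and $b(w)$ vary by at most $1/M$. We look for
\[
H=\mu_-\chi_-+\mu_+\chi_++\sum_g\frac{L\,\Gamma_g}{\sg_*'w_g}\chi_g .
\]
On the $4|\cS|+3$ real unknowns $\mu_\pm,\Gamma_g$ we impose the same number of real affine equations:
\begin{equation}\label{eq:system}
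\int H=1,\quad\ \eqref{eq:steady},\quad\ \Gamma_0=\kappa\gamma_0\Big(1-\sum_g\Gamma_g\Big),\quad\ \Delta(\lambda_\bs)=\Delta'(\lambda_\bs)=0\quad(\bs\in\cS).
\end{equation}
Let $M\to\infty$ with $m\ge1$ fixed. By Lemma~\ref{lem:fixed}\,(b) and Lemma~\ref{lem:large},
\begin{equation}\label{eq:limDelta}
\Delta(\ii Mm+\kappa z)\longrightarrow1-\sum_g\Gamma_g-\frac1\kappa\sum_g\Gamma_gr_g(m,z),
\end{equation}
locally uniformly for $\kappa z\in\mathbb H$ and for bounded unknowns. The derivatives in $z$ converge as well. The first two equations converge to
\begin{equation}\label{eq:limmass}
\mu_-+\mu_+=1,\qquad \mu_-F(b(w_-))+\mu_+F(b(w_+))+\frac{\sg_*}{\sg_*'}\sum_g\Gamma_g=N_* .
\end{equation}

We claim that the limit system has exactly one solution. Given a solution, set $\vt'=1-\sum\Gamma_g$ and $\tilde\Gamma_g=\Gamma_g-\kappa\vt'\gamma_g$. Then $\tilde\Gamma_0=0$, and $\sum\tilde\Gamma_gr_g(m_\bs,z)=O(z^2)$ for each band. By induction on $m_\bs$, we may assume that only the cluster $\bs$ remains in this sum. The function $G(y)=\sum\tilde\Gamma_g/(y-\ii\nu_g)$, summed over this cluster, has a double zero at $y=1$. It has another one at $y=-1$, because $G(-\bar y)=-\overline{G(y)}$. Its numerator has degree at most $3$, so $G=0$, and $\tilde\Gamma_g=0$ because the detunings are distinct. Summing over $g$ gives $\vt'=\vt$, and thus $\Gamma_g=\kappa\vt\gamma_g$. Then \eqref{eq:limmass} determines $\mu_\pm$, which are positive by \eqref{eq:background}. Conversely, these values solve the limit system.

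For $M$ large, \eqref{eq:system} is therefore invertible. Its solution is positive, satisfies $\Gamma_g\to\kappa\vt\gamma_g$, and defines $H_0$. For this solution the limit in \eqref{eq:limDelta} is $\vt\,\Phi_m(z)$.

\step{Step 3. Proof of (a).}
We have $\Delta_0''(\lambda_\bs)\to\vt\,\Phi''_{m_\bs}(0)/\kappa^2\ne0$, so the prescribed zeros are exactly double. Suppose that along a sequence $M\to\infty$ there is another zero $\lambda$ with $\re\lambda\ge0$. By conjugation we may assume $\im\lambda\ge0$.

Assume first that $\lambda-\ii Mm\to\kappa z$ along a subsequence, for some $m\ge1$. Then $\Phi_m(z)=0$, so $m=m_\bs$ and $z=0$ by Lemma~\ref{lem:limit}. Three zeros then converge to a double zero, which contradicts Hurwitz's theorem. Otherwise $|\lambda-\ii Mm|\to\infty$ for all $m\neq0$, and Lemma~\ref{lem:large}\,(b) applies on the support of every $\chi_g$. With \eqref{eq:background}, we obtain
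\[
\limsup|1-\Delta_0(\lambda)|\le\frac\vt2+\kappa\vt\sum_g\gamma_g=1-\frac\vt2 ,
\]
which is again a contradiction.

\step{Step 4. Proof of (b).}
Fix $M$ large. Write $P_\bs(z)=z^2+p_{\bs,1}z+p_{\bs,0}$ and
\[
P_{\bs,\e}(\lambda)=(\lambda-\lambda_\bs)^2+\e p_{\bs,1}(\lambda-\lambda_\bs)+\e^2p_{\bs,0}.
\]
We replace the last equations of \eqref{eq:system} by $\oint(\lambda-\lambda_\bs)^j\Delta(\lambda)/P_{\bs,\e}(\lambda)\,d\lambda=0$ for $j=0,1$, on a small fixed circle around $\lambda_\bs$. They express that $P_{\bs,\e}$ divides $\Delta$. This affine system is analytic in $\e$ and is equivalent to \eqref{eq:system} at $\e=0$. Its solution defines $H_\e$.

\step{Step 5. Proof of (c).}
By Lemma~\ref{lem:fixed}\,(b), the contribution of $\chi_\pm$ to the integral tends to $0$. Fix a group $g$, and write $r_\bu=r_g(m_\bu,0)$ and similarly $r_\bv$, $r_\bs$. On the support of $\chi_g$, Lemma~\ref{lem:large} gives
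\[
Lh_b(\lambda_\bu)\to1+\frac{r_\bu}\kappa,\qquad Lh_b(\lambda_\bs+1)\to1+\frac{r_\bs}{\kappa+r_\bs}.
\]
By \eqref{eq:K},
\[
Lb\,K_b(\lambda_\bu,\lambda_\bv)\longrightarrow
\frac{m_\bs}{m_\bv}\Big(\frac{r_\bu-r_\bs}\kappa+\frac{r_\bu r_\bs}{\kappa^2}\Big)
+\frac{m_\bs}{m_\bu}\Big(\frac{r_\bv-r_\bs}\kappa+\frac{r_\bv r_\bs}{\kappa^2}\Big).
\]
We multiply by $\Gamma_g/\sg_*\to\kappa\vt\gamma_g/\sg_*$ and sum over $g$. The terms linear in $r$ cancel, because $\sum_g\gamma_gr_g(m_\bu,0)=1$ for every $\bu\in\pm\cS$. Hence $\sg_*'\int w^2K_{b(w)}H_0\to\vt\,\hat c_{\bu\bv}/(\kappa\sg_*)$, and (c) holds with the numbers \eqref{eq:cuv}.

\step{Step 6. The additional properties.}
In the general case $w_\pm<0$, and the mass of the positive weights is $O(1/M)$. In case (ii), all weights are positive. For $M$ large and then $\e$ small,
\[
\int wH_\e\le w_++L(1-\vt)+o(1)\le L(1-\vt/2)+o(1)<L .
\]
Stationary states correspond to the fixed points of $N\mapsto\int F(I(w)+wN)H_\e(w)\,dw$, which all satisfy $N\ge F(I(0))>0$. Recall that $F'(b)=h_b(0)\to1/L$ as $b\to+\infty$. On this half-line, the derivative of the map is thus at most $w_+C_0+1-\vt+o(1)<1$. The fixed point is unique, and Proposition~\ref{pr:design} is proved.
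\qed

\section{Attractors of the nonlinear problem}
\label{sec:end}

We use the center manifold theorem with a parameter \cite[Chapter 6]{Hen}, \cite{VI}, in the following form. Consider $\dot q=\cA_0q+\mathcal N(q,\e)$. Assume that $\cA_0$ generates an analytic semigroup on a space $\mathcal X$, and that $\mathcal N$ is $C^2$ from a neighbourhood of $0$ in $\mathcal X^{7/8}\times\R$ to $\mathcal X$, with $\mathcal N(0,\e)=0$ and $D_q\mathcal N(0,0)=0$. Assume that, for some $c>0$, the spectrum of $\cA_0$ in $\{\re\lambda>-c\}$ consists of imaginary eigenvalues, with a finite dimensional spectral subspace $\mathcal E$. Then, near $0$ and for $\e$ small, there is a locally invariant graph over $\mathcal E$. It is $C^2$ jointly with $\e$, contains $0$, and is tangent to $\mathcal E$ at $\e=0$. A compact invariant set close to $0$ which is asymptotically stable within this graph is asymptotically stable in $\mathcal X^{7/8}$.

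\subsection{Proof of Theorem~\ref{th:main}}

Let $f_0$ and $\eta_0>0$ be given. Proposition~\ref{pr:waves} provides $\cS$. Proposition~\ref{pr:design} then provides $N_*$ and the $c_{\bu\bv}$. For these coefficients, Proposition~\ref{pr:waves} provides $P_\bs,\Sigma,\Pi,f,\tau$, with $\|f-f_0\|_{C^1}\le\eta_0$. We prove that this $f$ has the announced property, with $H=H_\e$. We take first $M$ large, and then $\e>0$ small.

\step{Step 1. The linearized operator.}
The set $\mathcal W=\{H_\e>0\}$ does not depend on $\e$. Write $p=H_\e(w)(Q_{b(w)}+q)$, with $q\in\mathcal X=L^2(\mathcal W;X_0)$. Let $\cL$ act as $\cL_{b(w)}$ for each $w$, and set
\[
R(\lambda)=(\lambda-\cL)^{-1},\qquad\cB=-w\,Q_{b(w)}',\qquad \cC_\e q=\sg_*'\int\nn[q(\cdot,w)]H_\e(w)\,dw .
\]
By \eqref{eq:steady}, $\bar N=N_*+\cC_\e q/\sg_*'$, and \eqref{eq:lif} becomes
\begin{equation}\label{eq:q}
\dot q=\cL q+\big(\sg(\bar N)-\sg_*\big)\big(\cB-w\,\p_vq\big)=\cA_\e q+G_\e(q),\qquad\cA_\e=\cL+\cB\,\cC_\e .
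\end{equation}
The map $G_\e$ is $C^2$ and vanishes to second order at $0$. Its quadratic part is
\begin{equation}\label{eq:G2}
\frac{\sg_*''}{2(\sg_*')^2}(\cC_\e q)^2\,\cB-(\cC_\e q)\,w\,\p_vq .
\end{equation}
Since $b(w)$ is bounded on $\mathcal W$, Lemma~\ref{lem:fixed} shows that $\cL$ and $\cA_\e$ generate analytic semigroups, and that the spectrum of $\cL$ lies in some half-plane $\{\re\lambda\le-c\}$, $c>0$. For $\re\lambda>-c$,
\[
\Delta_\e(\lambda)=1-\cC_\e R(\lambda)\cB,\qquad \cC_\e(\lambda-\cA_\e)^{-1}=\frac{\cC_\e R(\lambda)}{\Delta_\e(\lambda)} .
\]
The perturbation has rank one. By the Weinstein--Aronszajn formula \cite[Section IV.6]{Kato}, the spectrum of $\cA_\e$ in this region consists of the zeros of $\Delta_\e$, with algebraic multiplicity equal to their order. By Proposition~\ref{pr:design}\,(a), the center manifold theorem applies, with $\dim\mathcal E=4|\cS|$.

\step{Step 2. Coordinates on the center manifold.}
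For $\bs\in\cS$ and $j=0,1,2$, we integrate on a small circle around $\lambda_\bs$ and define
\[
\ell_{\bs,j}(q)=\frac1{2\pi\ii}\oint\frac{(\lambda-\lambda_\bs)^j}{\Delta_\e(\lambda)}\,\cC_\e R(\lambda)q\,d\lambda .
\]
This is $\cC_\e(\cA_\e-\lambda_\bs)^j$ applied to the spectral projection of $q$. Hence $\ell_{\bs,j}\cA_\e=\lambda_\bs\ell_{\bs,j}+\ell_{\bs,j+1}$ for $j=0,1$. Since $P_{\bs,\e}/\Delta_\e$ is holomorphic inside the circle,
\[
\ell_{\bs,2}=-\e p_{\bs,1}\ell_{\bs,1}-\e^2p_{\bs,0}\ell_{\bs,0}.
\]

At $\e=0$, we have $\ell_{\bs,1}=2\cC_0R(\lambda_\bs)/\Delta_0''(\lambda_\bs)$. The eigenvector $\phi_\bs=R(\lambda_\bs)\cB$ satisfies $\cC_0\phi_\bs=1$, so $\ell_{\bs,0}(\phi_\bs)=1$ and $\ell_{\bs,1}(\phi_\bs)=0$. It spans the eigenspace, and $\ell_{\bs,1}=1$ on a generalized eigenvector mapped to $\phi_\bs$ by $\cA_0-\lambda_\bs$. Thus $(\ell_{\bs,0},\ell_{\bs,1})_{\bs\in\cS}$ are coordinates on $\mathcal E$, and also on the center manifold for $\e$ small. We rescale them by
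\[
\ell_{\bs,0}(q)=\e^2A_\bs,\qquad\ell_{\bs,1}(q)=\e^3U_\bs ,
\]
and restrict $Z=(A_\bs,U_\bs)_{\bs\in\cS}$ to a fixed ball containing $\Sigma$ in its interior. There, the center manifold has slope $O(\e)$, and the $\ell_{\bs,j}$ are within $O(\e)$ of their values at $\e=0$. Therefore, in $\mathcal X^{7/8}$,
\begin{equation}\label{eq:qA}
q=\e^2\sum_{\bu\in\pm\cS}A_\bu\phi_\bu+O(\e^3).
\end{equation}
Here and below, remainders are measured in $C^1$ with respect to $Z$, for fixed $M$.

\step{Step 3. The amplitude equations.}
Let a prime denote the derivative in the slow time $\e t$. By \eqref{eq:q}--\eqref{eq:qA}, as $\e\to0$,
\begin{align*}
A_\bs'&=\frac{\lambda_\bs}\e A_\bs+U_\bs+O(\e),\\
U_\bs'&=\frac{\lambda_\bs}\e U_\bs-p_{\bs,1}U_\bs-p_{\bs,0}A_\bs+\sum_{\bu,\bv\in\pm\cS}c_{\bs;\bu\bv}A_\bu A_\bv+o(1),
\end{align*}
with
\[
c_{\bs;\bu\bv}=\frac1{\Delta_0''(\lambda_\bs)}\Big(\frac{\sg_*''}{(\sg_*')^2}-\cC_0R(\lambda_\bs)\,w\,\p_v(\phi_\bu+\phi_\bv)\Big).
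\]
For $\bu+\bv=\bs$, this is $c^M_{\bu\bv}$, by the definition of $K_b$. We remove the other terms by replacing $U_\bs$ with
\[
U_\bs+\e\sum_{\bu+\bv\ne\bs}\frac{c_{\bs;\bu\bv}}{\lambda_\bs-\lambda_\bu-\lambda_\bv}A_\bu A_\bv ,
\]
where the denominators do not vanish by \eqref{eq:nonres}. We now take a sequence $M_n\to\infty$, and $\e_n\to0$ fast enough. By Proposition~\ref{pr:design}\,(c), the equation on the center manifold becomes
\begin{equation}\label{eq:Z}
Z'=\frac{M_n}{\e_n}\,\mathcal JZ+\mathcal Y(Z)+\mathcal Y_n(Z),\qquad\|\mathcal Y_n\|_{C^1}\to0 ,
\end{equation}
where $\mathcal J$ generates the group $t\mapsto\cR_{t\omega}$ and $\mathcal Y$ is the field of \eqref{eq:waves}.

\step{Step 4. Persistence under fast rotation.}
Let $\Psi_n^t$ and $\Psi^t$ be the flows of \eqref{eq:Z} and of $\mathcal Y$, and set $\theta_n=M_n\omega/\e_n$. Since $\mathcal Y$ commutes with the rotations, $\cR_{-t\theta_n}\Psi_n^t\to\Psi^t$ in $C^1$ near $\Sigma$, uniformly for $t\in[0,1]$. After extraction, $\theta_n\to\theta_\infty$ in $\T^d$, and thus $\Psi_n^1\to\cR_{\theta_\infty}\Psi^1$.

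The map $\cR_{\theta_\infty}$ is an isometry which preserves $\Sigma$ and commutes with $\Psi^1$. Hence $\Sigma$ is normally attracting for the limit map. By (P), $\Psi_n^1$ has an asymptotically stable invariant manifold $\Sigma_n$, which converges to $\Sigma$ in $C^1$. For $t\in[0,1]$, the compact set $\Psi_n^t\Sigma_n$ is invariant under $\Psi_n^1$ and close to $\Sigma$. It is thus contained in $\Sigma_n$. Therefore $\Sigma_n$ is invariant and asymptotically stable for the flow \eqref{eq:Z}, and consequently for \eqref{eq:q}.

We use $(y,\theta)=\Pi(Z)$ as coordinates on $\Sigma_n$. The identity $D\Pi\,\mathcal JZ=(0,\omega)$ is exact, and
\[
\big(D\Pi\,(\mathcal Y+\mathcal Y_n)\big)\circ(\Pi|_{\Sigma_n})^{-1}\longrightarrow(f,\tau)\qquad\text{in }C^1 .
\]
For $n$ large, this is \eqref{eq:reduced} with $\bar\omega=M_n\omega$. Properties (i) and (ii) come from Proposition~\ref{pr:design}.

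By symmetry, on $\Sigma$ we can write $A_\bs=\frac12\sg_*'a_\bs(y)e^{\ii\bs\cdot\theta}$. Then \eqref{eq:qA} and $\cC_0\phi_\bs=1$ give \eqref{eq:readout}. The first component of $\Pi$ yields a smooth left inverse of $y\mapsto(|a_\bs(y)|^2)_{\bs\in\cS}$, which is thus an embedding.

\step{Step 5. Nonnegativity.}
Let $q(t)$, $t\in\R$, be a solution on $\Sigma_n$, and regard $\sg(\bar N(t))-\sg_*$ as a given coefficient in \eqref{eq:q}. This coefficient is $O(\e^2)$, so the homogeneous part of the resulting affine equation is exponentially stable on $\mathcal X$ for $\e$ small. Let $q_T$ be its solution with $q_T(-T)=0$. Then $q_T(t)\to q(t)$ as $T\to\infty$.

For each $w$, $Q_{b(w)}+q_T$ solves the linear LIF equation with a prescribed drive and a nonnegative initial datum. Its mass is conserved, and its $L^1$ norm does not increase by Kato's inequality. It is therefore nonnegative, and so is $Q_{b(w)}+q$. The proof of Theorem~\ref{th:main} is complete.
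\qed

\subsection{Proof of Corollary~\ref{cor}}

Take for $\cM$ the union of $m$ disjoint copies of the suspension of a hyperbolic toral automorphism with $m$ unstable directions. Anosov vector fields form a $C^1$ open set, so we may take in Theorem~\ref{th:main} an Anosov field $f$ with the same unstable dimension. The $m$ components of $\cM\times\T^d$ give the $m$ manifolds.

Consider the flow of $(f,\tau)$. The sum of the weak stable bundle of $f$ and of the torus directions is invariant, and its vectors grow at most linearly. The quotient bundle has dimension $m$ and is uniformly expanded. For $T$ large, the time $T$ map thus has a continuous field of cones around $m$-dimensional subspaces, independent of $\theta$, which it maps strictly inside itself and expands by a factor $3$. The constant $\bar\omega$ does not enter the variational equation of \eqref{eq:reduced}. For $\eta$ small, the time $T/\e$ map of \eqref{eq:reduced} therefore has the same property with a factor $5/2$. This gives the $m$ positive exponents.

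Finally, take a short curve tangent to the cones. The distance between two of its points at least doubles at each iteration, as long as it stays below some fixed $\delta_0>0$. The curve thus contains $(n,\delta_0)$-separated sets with at least $c\,2^n$ points, and the entropy is positive.
\qed

\section{Conclusions and perspectives}

Under assumption \eqref{as:main}, the distribution of synaptic weights alone can store an approximation of any flow on a closed manifold, as the slow modulation of finitely many rhythms. Although the neurons communicate through a single scalar, neither the number nor the dimension of the attractors is bounded. The existence theorem of \cite{PSW} therefore cannot be completed by a convergence theorem for general $H$. A small excitatory fraction does not restore convergence. For the linear response and a nondecreasing input, uniqueness of the stationary state does not restore it either.

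The construction has several limitations. The excitatory weights that carry the rhythms are of size $M$ and have mass of order $1/M$, and we give no estimate of $M$. The attractors have small amplitude, their stability is local, and they always carry the additional phases $\theta$. The distribution $H$ is designed, and we do not claim that a learning rule produces it.

Our proof uses excitation in an essential way, and it says nothing on purely inhibitory distributions. For these, one may try to extend the convergence results of \cite{Bha,Flux}. It would also be interesting to bound the number of critical modes in terms of the noise and of the largest weight. This would turn the present result into an estimate of storage capacity.

\end{document}
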